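\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\del}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Vh}{\widehat V_n}
\newcommand{\uu}{\overline u}
\newcommand{\ul}{\underline u}

\begin{document}

\title{Optimal Dividend Problem: Exact Rate of Convergence\\ and a Corrected Diffusion Approximation}
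\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal dividend problem in the Cram\'er--Lundberg model under diffusion scaling with parameter $n$. Under a uniform exponential moment condition on the overshoots of the claims, Cohen and Young proved that the value function converges to its diffusion approximation at rate $\mO(n^{-1/2})$. We determine the exact order of the uniform error for every claim distribution with finite variance; the error is $\mO(n^{-1/2})$ if and only if the third moment is finite. In that case we also identify the term of order $n^{-1/2}$. The corrected approximation has uniform error $o(n^{-1/2})$, and $\mO(n^{-1})$ if the fourth moment is finite. The correction involves a variational inequality in a boundary layer at ruin, and it yields a dichotomy, with an explicit criterion, for claims with finite fourth moment. Either the optimal barrier of the diffusion is $\mO(n^{-1})$-optimal, or, from each fixed positive surplus, even the best barrier loses an amount of order $n^{-1/2}$. In the second case, adding bands in the boundary layer reduces the loss to $\mO(n^{-1})$.

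\medskip
\noindent{\bf Keywords:} Optimal dividends, Cram\'er--Lundberg model, corrected diffusion approximation, heavy tails, boundary layer, band strategy.

\medskip
\noindent{\bf AMS 2020 Subject Classification:} Primary: 91G05, 93E20. Secondary: 45J05, 60K05.
\end{abstract}

\section{Introduction}

For a Brownian surplus, the optimal dividend problem is solved by an explicit barrier. For the Cram\'er--Lundberg (CL) surplus, the solution is a band strategy (Gerber \cite{G1969}), which is rarely explicit. It is therefore natural to ask what is lost by replacing the second model with the first. Multiply the claim rate by $n$, divide the claim size $Y$ by $\sqrt n$, and keep the net drift fixed. Let $V_n$ be the resulting value function, and let $V_D$ and $b_D$ be the value function and the optimal barrier of the limiting diffusion.

B\"auerle \cite{B2004} proved convergence of the value functions when the dividend rate is bounded. For unrestricted dividends, the best result that we know is that of Cohen and Young \cite[Theorems 3.1 and 3.3]{CY2021}. They assume that
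\begin{equation}\label{eq:CY}
\sup_{d\ge0}\E\big(e^{s(Y-d)}\,\big|\,Y>d\big)<\infty\quad\text{for some }s>0,
\end{equation}
and prove that $\sup_x|V_n(x)-V_D(x)|=\mO(n^{-1/2})$ and that the barrier $b_D$ is $\mO(n^{-1/2})$-optimal. Their Remark 3.2 leaves open the rate for more general claims, such as Pareto or lognormal ones. We improve on their results in three ways.

First, assuming only $\E Y^2<\infty$, Theorem \ref{thm:order} gives upper and lower bounds of the same order:
\[
\sup_{x\ge0}|V_n(x)-V_D(x)|\asymp\E\big[Y^2\min(1,Y/\sqrt n)\big].
\]
Second, if $\E Y^3<\infty$, Theorem \ref{thm:corr} shows that
\[
V_n(x)=\Vh\big(H(\sqrt n\,x)/\sqrt n\big)+o(n^{-1/2})\quad\text{uniformly in }x\ge0,
\]
and the error is $\mO(n^{-1})$ if $\E Y^4<\infty$. Here $\Vh$ is the explicit Brownian value function with adjusted drift and variance, and $H$ solves a variational inequality that does not involve $n$. Third, again if $\E Y^3<\infty$, Theorem \ref{thm:barrier} computes the loss from using $b_D$ to first order. The loss is $o(n^{-1/2})$ if and only if $V_D'(0)\inf W'\ge1$, where $W'$ is a normalized renewal density determined by the claims. Otherwise no barrier attains $o(n^{-1/2})$, but a band strategy built from $H$ does. None of these results requires $Y$ to have a density.

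The closest related work is as follows. Shifting a boundary by a mean overshoot is the idea behind Siegmund's corrected diffusion approximation \cite{S1979}; see also \cite{BG2006,K2013}. Those papers concern uncontrolled processes. In our problem the control can change the shift itself. Abeille, Bouchard, and Croissant \cite{ABC} obtain correction terms for pure-jump problems with regular controls and no ruin boundary. Moment-based approximations for dividend barriers are studied in \cite{GSS2008,AHPS2019}. The role of the derivative of the scale function in barrier optimality is known from \cite{APP2007,L2008}, and Miao \cite{M2026} shows that barriers fail to be optimal, at suitable parameters, for non-exponential claims with continuous non-decreasing hazard rate. Truncated third moments are familiar from rates in the central limit theorem \cite{H1982}.

Like Cohen and Young \cite{CY2020,CY2021}, we construct sub- and supersolutions. In \cite{CY2021}, the supersolution is $V_D$ plus a constant that must dominate the mean overshoot at every level. We add a concave function instead (Lemma \ref{lem:psi}), whose size depends only on an integral of the error to be absorbed.

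Section \ref{sec:model} describes the model and the comparison results. Section \ref{sec:asymp} contains the three theorems and two examples. A renewal estimate and the calculations for the corrected approximation are in the appendices.

\section{Classical risk model and comparison results}\label{sec:model}

\subsection{Cram\'er--Lundberg model with dividends}

Claims arrive according to a Poisson process $N$ with rate $\la>0$. Their sizes $Y_1,Y_2,\dots$ are independent copies of a positive random variable $Y$, independent of $N$. Write $m_j=\E Y^j$. Throughout, we assume that $m_2<\infty$. The premium rate is $c=(1+\theta)\la m_1$ with $\theta>0$, and the surplus is
\[
X_t=x+ct-\sum_{i=1}^{N_t}Y_i-D_t .
\]
The cumulative dividend process $D$ is admissible if it is adapted, non-decreasing, and left-continuous, if $D_0=0$, and if no payment makes the surplus negative. With $\tau=\inf\{t\ge0:X_t<0\}$ and a discount rate $\del>0$, the value function is
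\[
V(x)=\sup_D\E\int_{[0,\tau)}e^{-\del t}\,dD_t,\qquad x\in\R^+=[0,\infty).
\]

A \emph{band strategy} is a partition of $\R^+$ into a non-empty compact set $\mA$, a set $\mB$ that is a union of intervals $(a,x]$ with $a\in\mA$, and a set $\mN$ that is a union of intervals $[x,a)$ with $a\in\mA$. On $\mA$ the premium is paid out. From $\mB$ a lump sum takes the surplus down to the next point of $\mA$. On $\mN$ nothing is paid. The \emph{barrier} $b$ is the case $\mA=\{b\}$.

Unless we say otherwise, functions on $\R^+$ are extended by zero to $(-\infty,0)$. A prime denotes the right derivative, and $(f*g)(x)=\int_0^xf(x-y)g(y)\,dy$.

\subsection{Comparison results}

For a locally Lipschitz function $u$ on $\R^+$, define
\begin{equation}\label{eq:L}
\mL u(x)=\frac{2}{\la m_2}\big\{cu'(x)-(\la+\del)u(x)+\la\E u(x-Y)\big\}.
\end{equation}
The next two lemmas are standard; see Azcue and Muler \cite{AM2005} and Schmidli \cite[Section 2.4]{S2008}. We include the short proofs because $Y$ may have atoms.

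\begin{lemma}\label{lem:ver}
{\rm(a)} If $v\ge0$ is locally Lipschitz on $\R^+$, with $v'\ge1$ and $\mL v\le0$ a.e., then $V\le v$.

{\rm(b)} $V$ is locally Lipschitz, and $\mL V\le0$ a.e.
\end{lemma}

\begin{proof}
(a) For $x\ge0$, let $v_j(x)=j\int_0^{1/j}v(x+y)\,dy$. Then $v_j\in C^1(\R^+)$ and $v_j'\ge1$. Since $v\ge0$, we have $\mL v_j(x)\le j\int_0^{1/j}\mL v(x+y)\,dy\le0$ for every $x\ge0$. By the change-of-variables formula, for $u=v_j$ and any admissible $D$, the non-negative process
\begin{equation}\label{eq:M}
e^{-\del(t\wedge\tau)}u(X_{t\wedge\tau})+\int_{[0,t\wedge\tau)}e^{-\del s}\,dD_s
\end{equation}
is a local martingale plus a non-increasing process. Hence $V\le v_j$, and we let $j\to\infty$.

(b) $V$ is non-decreasing and at most $x+c/\del$. Paying nothing until time $t$ or the first claim gives
\[
V(x)\ge e^{-(\la+\del)t}V(x+ct)+\E V(x-Y)\int_0^t\la e^{-(\la+\del)s}\,ds .
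\]
So $V$ is locally Lipschitz, and letting $t\downarrow0$ gives $\mL V\le0$ wherever $V$ is differentiable.
\end{proof}

\begin{lemma}\label{lem:band}
Let $J$ be the payoff of a band strategy, and let $b=\max\mA$. Let $u$ be locally Lipschitz and right-differentiable on $\R^+$. If $\mL u\ge0$ on $\mA\cup\mN$ and $u'\le1$ on $(\mA\cup\mB)\cap[0,b]$, then $u\le J$ on $[0,b]$. If both hypotheses are reversed, then $u\ge J$ on $[0,b]$.
\end{lemma}

\begin{proof}
The surplus stays in $[0,b]$ until ruin. A lump sum from $x$ to $a$ changes the process \eqref{eq:M} by $e^{-\del t}\{u(a)-u(x)+x-a\}\ge0$. After the claims are compensated, its drift is $\frac12\la m_2e^{-\del t}\mL u$ on $\mN$ and $e^{-\del t}\{\frac12\la m_2\mL u+c(1-u')\}$ on $\mA$. Thus its expectation is at least $u(x)$. Let $t\to\infty$, using that $u$ is bounded on $[0,b]$ and $u(X_\tau)=0$. The reversed statement has the same proof.
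\end{proof}

\section{Asymptotic analysis}\label{sec:asymp}

\subsection{Scaled model and diffusion approximation}

For $n>0$, write $\eps=n^{-1/2}$. The scaled model has claim rate $n\la$, claim size $\eps Y$, and premium rate $c_n=(\sqrt n+\theta)\la m_1$. Let $V_n$ be its value function, let $V_{b,n}$ be the payoff of the barrier $b$, and let $\mL_n$ be its operator \eqref{eq:L}. The drift and the variance, $\mu=\theta\la m_1$ and $\sigma^2=\la m_2$, do not depend on $n$. Put
\[
\eta=2\mu/\sigma^2,\qquad \beta=2\del/\sigma^2,
\]
and let $\gamma_1>0>-\gamma_2$ be the roots of $\gamma^2+\eta\gamma-\beta=0$. For Brownian motion with drift $\mu$ and variance $\sigma^2$, the optimal barrier and the value function are (see \cite{GS2004} or \cite[Section 3.1]{CY2021})
\begin{equation}\label{eq:VD}
b_D=\frac{2\ln(\gamma_2/\gamma_1)}{\gamma_1+\gamma_2},\qquad
V_D(x)=\begin{cases}K\,\dfrac{e^{\gamma_1x}-e^{-\gamma_2x}}{\gamma_1+\gamma_2},&0\le x\le b_D,\\[2ex] \mu/\del+x-b_D,&x>b_D,\end{cases}
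\end{equation}
where $K=V_D'(0)=(\gamma_2/\gamma_1)^{\eta/(\gamma_1+\gamma_2)}>1$. We write $V_{D,n}=V_{b_D,n}$ and $\kappa=K(1+\eta^2/\beta)$. By \eqref{eq:VD}, the function $g=-V_D''$ is continuous and non-increasing on $\R^+$, positive on $[0,b_D)$, and zero on $[b_D,\infty)$. Moreover,
\begin{equation}\label{eq:g}
g(0)=\eta K,\qquad\int_0^\infty g=K-1,\qquad |g'|\le|g'(0)|=\beta\kappa .
\end{equation}

The scaled operator is $\mL_nu=\mJ_nu+\eta u'-\beta u$, where
\[
\mJ_nu(x)=\frac{2}{\eps^2m_2}\,\E\big[u(x-\eps Y)-u(x)+\eps Yu'(x)\big].
\]
Let $Z$ be a random variable with the non-increasing density
\[
p(y)=2\,\E(Y-y)^+/m_2,\qquad y\ge0 .
\]
Then $\E Z=m_3/(3m_2)$ and $\E Z^2=m_4/(6m_2)$. Let $S_Z(y)=\Pb(Z>y)$, and let $p_n(x)=p(x/\eps)/\eps$ be the density of $\eps Z$. If $u$ is defined on all of $\R$ and $u'$ is Lipschitz, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\mJ_nu(x)=\E u''(x-\eps Z),
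\end{equation}
an identity of the zero-bias type used in Stein's method \cite{GR1997}. If instead $u\in C^2(\R^+)$ has $u(0)=0$ and is extended by zero, the kink at the origin adds one term:
\begin{equation}\label{eq:taylor0}
\mJ_nu=u''*p_n+u'(0)p_n .
\end{equation}
Since $\eta V_D'-\beta V_D\le g$, with equality on $[0,b_D]$, we obtain
\begin{equation}\label{eq:res}
\mL_nV_D\le Kp_n+g-g*p_n\quad\text{on }\R^+,\ \text{with equality on }[0,b_D].
\end{equation}

\subsection{The exact order of $V_n-V_D$}

We show that the error is governed by
\[
\rho_n=\E\min(\eps Z,1/\eta).
\]
We begin with a lower bound for the payoff of the barrier $b_D$.

\begin{proposition}\label{prop:low}
For all $n>0$, we have $V_{D,n}\ge V_D-\kappa\rho_n$ on $\R^+$.
\end{proposition}

\begin{proof}
For $0\le t\le x$, \eqref{eq:g} gives $g(x-t)-g(x)\le\min(\beta\kappa t,\eta K)\le\beta\kappa\min(t,1/\eta)$. So $\mL_nV_D\ge-\beta\kappa\rho_n$ on $[0,b_D]$ by \eqref{eq:res}. Because $\mL_n1\le-\beta$, Lemma \ref{lem:band} applies to $V_D-\kappa\rho_n$. Above $b_D$, both functions have slope $1$.
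\end{proof}

For the upper bound we must absorb the term $Kp_n$, which is of order $\sqrt n$ near the origin. The next lemma does this. Let $y_0=1/(4\eta)$, and define $a_n$ by $\Pb(\eps Z>a_n)=1/4$.

\begin{lemma}\label{lem:psi}
Suppose $a_n\le y_0$, and let $R:\R^+\to\R^+$ be non-increasing and right-continuous. Then there is a non-decreasing $\psi\in C^1(\R^+)$ such that $\mL_n\psi\le-R$ on $\R^+$ and
\[
0\le\psi\le32\Big(1+\frac{\eta^2}{\beta}\Big)I,\qquad\text{where } I=\frac{a_n^2}{2}R(0)+\int_{a_n}^{y_0}yR(y)\,dy .
\]
\end{lemma}

\begin{proof}
For $y\in[a_n,y_0]$, let $\psi_y(x)=\int_{-\infty}^x(2y-|s+y|)^+ds$. Then $0\le\psi_y\le4y^2$, and $\psi_y'(x)=(y-x)^+$ for $x\ge0$. Resetting $\psi_y$ to zero on $(-\infty,0)$ only lowers $\mJ_n\psi_y$ on $\R^+$. So \eqref{eq:taylor} gives
\[
\mJ_n\psi_y(x)\le\Pb(x+y<\eps Z<x+3y)-\Pb(x-y<\eps Z<x+y).
\]
For $x\ge y$, the right side is non-positive because $p_n$ is non-increasing. For $0\le x<y$, it is at most $\frac14-\frac34$, while $\eta\psi_y'(x)\le\frac14$. Hence $\mL_n\psi_y\le-\frac14\one_{[0,y)}$.

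Let $\bar R$ equal $R(0)$ on $[0,a_n)$ and $R$ on $[a_n,\infty)$, and let $\Pi$ be the measure $-d\bar R$ on $[a_n,y_0]$. Then $R\le R(y_0)+\int\one_{[0,y)}\,\Pi(dy)$. Therefore
\[
\psi=\frac{R(y_0)}{\beta}+4\int\psi_y\,\Pi(dy)
\]
satisfies $\mL_n\psi\le-R$. Finally, $I=\int_0^{y_0}y\bar R(y)\,dy$, so $\int y^2\,\Pi(dy)\le2I$ and $R(y_0)\le2I/y_0^2=32\eta^2I$.
\end{proof}

\begin{proposition}\label{prop:up}
For all $n>0$, we have $V_n\le V_D+40\kappa\rho_n$ on $\R^+$.
\end{proposition}

\begin{proof}
First suppose $a_n\le y_0$, so that $a_n\le4\rho_n$. Since $g$ is non-increasing, \eqref{eq:res} gives
\[
\mL_nV_D(x)\le R(x):=Kp_n(x)+\eta K\,\Pb(\eps Z>x),
\]
and
\[
\int_0^{y_0}yR(y)\,dy=K\,\E[\eps Z;\,\eps Z\le y_0]+\frac{\eta K}{2}\,\E\big[\min(\eps Z,y_0)^2\big]\le\frac98K\rho_n .
\]
Apply Lemma \ref{lem:psi} to $R(\cdot+a_n)$. The corresponding $I$ is at most the last integral, so $\psi\le36\kappa\rho_n$. The function $v(x)=V_D(x+a_n)+\psi(x)$, $x\ge0$, satisfies $v'\ge1$ and $\mL_nv(x)\le\mL_nV_D(x+a_n)+\mL_n\psi(x)\le0$. Lemma \ref{lem:ver}(a) gives $V_n\le v\le V_D+4K\rho_n+36\kappa\rho_n$.

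Now suppose $a_n>y_0$, so that $\rho_n\ge1/(16\eta)$. Let $v(x)=x+1/\gamma_1$ on $\R^+$. Extending $v$ by $e^{\gamma_1x}/\gamma_1$ instead of by zero raises $\mJ_nv$, so \eqref{eq:taylor} gives $\mL_nv\le\gamma_1+\eta-\beta/\gamma_1=0$. Because $V_D(x)\ge x$, we conclude that
\[
V_n-V_D\le\frac1{\gamma_1}=\frac{\gamma_2}{\beta}\le\frac{\eta^2+\beta}{\beta\eta}\le16\kappa\rho_n.\qedhere
\]
\end{proof}

The next proposition shows that the positive and negative terms in \eqref{eq:res} cannot cancel.

\begin{proposition}\label{prop:sharp}
There is $c_0>0$, depending only on $\eta$ and $\beta$, such that for all $n>0$,
\[
\frac1{b_D}\int_0^{b_D}|V_n(x)-V_D(x)|\,dx\ge c_0\rho_n .
\]
\end{proposition}

\begin{proof}
Let $\varphi(x)=x\,((b_D-x)^+)^3$. This function is in $C^2(\R^+)$, and it is subadditive because $\varphi(x)/x$ is non-increasing. By \eqref{eq:res} and $K=1+\int g$, we have $\int_0^\infty\varphi\,\mL_nV_D=\E\Lambda(\eps Z)$, where
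\[
\Lambda(t)=\varphi(t)+\int_0^{b_D}g(x)\big\{\varphi(x)+\varphi(t)-\varphi(x+t)\big\}\,dx .
\]
The function $\Lambda$ is continuous, $\Lambda\ge\varphi$, and $\Lambda(t)=\int g\varphi>0$ for $t\ge b_D$. Hence $\Lambda(t)\ge c_1\min(t,1/\eta)$ for some $c_1=c_1(\eta,\beta)>0$.

Let $u=V_D-V_n$. By Lemma \ref{lem:ver}(b), $\mL_nu\ge\mL_nV_D$ a.e. Integrate by parts, using $\varphi(0)=0$, and apply Fubini's theorem and Taylor's formula. This gives
\[
c_1\rho_n\le\int_0^\infty\varphi\,\mL_nu=\int_0^{b_D}u(x)\big\{\E\varphi''(x+\eps Z)-\eta\varphi'(x)-\beta\varphi(x)\big\}\,dx .
\]
The expression in braces is bounded by a constant that depends only on $\eta$ and $\beta$.
\end{proof}

\begin{thm}\label{thm:order}
Assume $\E Y^2<\infty$. For all $n>0$,
\[
c_0\rho_n\le\sup_{x\ge0}|V_n(x)-V_D(x)|\le40\kappa\rho_n,\qquad 0\le V_n-V_{D,n}\le41\kappa\rho_n,
\]
where $c_0>0$ and $\kappa$ depend only on $\mu$, $\sigma^2$, and $\del$. In particular, $V_n\to V_D$ uniformly, and the uniform error is $\mO(n^{-1/2})$ if and only if $\E Y^3<\infty$.
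\end{thm}

\begin{proof}
Combine Propositions \ref{prop:low}--\ref{prop:sharp} with $V_{D,n}\le V_n$. By bounded convergence, $\rho_n\to0$. By monotone convergence, $\sqrt n\,\rho_n\uparrow\E Z=m_3/(3m_2)$.
\end{proof}

\begin{remark}
We have $\E f(Z)=\frac2{m_2}\E\big[Y^2\int_0^1(1-s)f(sY)\,ds\big]$ for $f\ge0$. So $\rho_n$ lies between $\frac13$ and $1$ times $\E[Y^2\min(\eps Y,1/\eta)]/m_2$. If $\Pb(Y>y)\asymp y^{-\alpha}$ for large $y$, the exact order of the error is $n^{1-\alpha/2}$ for $2<\alpha<3$, $n^{-1/2}\ln n$ for $\alpha=3$, and $n^{-1/2}$ for $\alpha>3$. For lognormal claims it is $n^{-1/2}$. None of these laws satisfies \eqref{eq:CY}. We have not tried to optimize the constant $40$.\qed
\end{remark}

\subsection{The boundary layer}\label{sec:layer}

To find the term of order $n^{-1/2}$, we look at the surplus on the scale $z=x/\eps$ of a single claim. On this scale the loading and the discounting disappear in the limit. Let
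\[
k(y)=\frac{\Pb(Y>y)}{m_1},\qquad\nu=\int_0^\infty yk(y)\,dy=\frac{m_2}{2m_1},
\]
and, for locally Lipschitz $v$ on $\R^+$, let
\[
Tv(z)=\frac{v(z)-\E v(z-Y)}{m_1}=v(0)k(z)+(v'*k)(z).
\]
The convolution is continuous. So $Tv$ is right-continuous, and it is lower semicontinuous if $v(0)\ge0$. Directly from the definitions,
\begin{equation}\label{eq:JT}
\mJ_n\big[\eps v(\cdot/\eps)\big](\eps z)=\frac{v'(z)-Tv(z)}{\eps\nu}.
\end{equation}

Let $U=\sum_{j\ge0}k^{*j}$ be the renewal measure of $k$, including the unit atom at $0$, and put
\[
W(z)=\nu\,U([0,z]).
\]
This is a multiple of the scale function of the CL process with zero loading. We have $W(0)=\nu$ and $W'=\nu\sum_{j\ge1}k^{*j}=TW$. The key renewal theorem \cite[Section XI.1]{F1971} gives $\int_{[0,z]}f(z-s)\,U(ds)\to\nu^{-1}\int f$ for every bounded, non-increasing, integrable $f$ on $\R^+$. With $f=k$, we see that $W'$ is bounded and $W'(z)\to1$. Also, $k$ is bounded away from zero on some $[0,t_0]$, and for $j\ge2$ the function $k^{*j}$ is continuous and positive on $(0,jt_0)$. Hence $\inf_{\R^+}W'>0$.

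Let $\mS$ be the set of locally Lipschitz $v:\R^+\to\R^+$ such that
\begin{equation}\label{eq:S}
1/K\le v'\le Tv\ \text{ a.e.},\qquad\liminf_{z\to\infty}v(z)/z\ge1 .
\end{equation}
Large multiples of $W$ belong to $\mS$. Define the \emph{boundary-layer function}
\[
H(z)=\inf_{v\in\mS}v(z).
\]
It depends only on $K$ and the law of $Y$. The next proposition shows that $H$ solves the variational inequality $\min\{TH-H',\,H'-1/K\}=0$ and that the constraint $H'\ge1/K$ binds only on a bounded set. The sets in part (b) are modeled on the band construction of \cite{G1969,AM2005}.

\begin{proposition}\label{prop:H}
We have $H\in\mS$, and there is $L<\infty$ with the following properties.
\begin{enumerate}
\item[\rm(a)] For some bounded $r\ge0$,
\begin{equation}\label{eq:H}
H(z)=W(z)+\int_0^L\big\{W(z)-W(z-y)\big\}\,r(y)\,dy .
\end{equation}
\item[\rm(b)] $H$ is right-differentiable, with $1/K\le H'\le TH$ everywhere. There are disjoint, possibly empty, sets $\mA_H,\mB_H\subset[0,L)$ such that $H'=1/K$ on $\mA_H\cup\mB_H$ and $H'=TH$ off $\mB_H$. For each $b>L$, the sets $\mA_H\cup\{b\}$ and $\mB_H\cup(b,\infty)$ define a band strategy.
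\item[\rm(c)] $H=W$ if and only if $K\inf_{\R^+}W'\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a representation.} For $v\in\mS$, put $r=(Tv-v')/\nu\ge0$ and $\alpha=v(0)/\nu$. The renewal equation $v'=v(0)k-\nu r+v'*k$ has a unique locally bounded solution, so
\begin{equation}\label{eq:rep}
v=\alpha W-W*r,\qquad Tv=\alpha W'-W'*r .
\end{equation}
Conversely, any function $v=\alpha W-W*r$ with locally bounded $r$ satisfies $Tv-v'=\nu r$ a.e. Divide the first identity by $z$ and let $z\to\infty$. Fatou's lemma shows that $\ell:=\alpha-\int r\ge1$. By dominated convergence, $v(z)/z\to\ell$ and $Tv(z)\to\ell$. Moreover,
\begin{equation}\label{eq:rep2}
v(z)=\ell W(z)+\int_0^\infty\big\{W(z)-W(z-y)\big\}r(y)\,dy\ge W(z).
\end{equation}
In particular, $H\ge W\ge\nu$.

\emph{Step 2: $H\in\mS$.} A function $v\ge0$ is locally Lipschitz with $1/K\le v'\le Tv$ a.e.\ if and only if, for all $0\le z_1<z_2$,
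\[
v(z_2)\ge v(z_1)+\frac{z_2-z_1}{K},\qquad
v(z_1)\ge e^{\frac{z_1-z_2}{m_1}}v(z_2)+\frac1{m_1}\int_{z_1}^{z_2}e^{\frac{z_1-y}{m_1}}\,\E v(y-Y)\,dy .
\]
Both inequalities pass to the infimum, and the growth condition follows from $H\ge W$. From now on, $r$ and $\ell$ refer to $v=H$.

\emph{Step 3: the bands.} By right-continuity, $TH\ge1/K$ everywhere. Let $\mA_H=\{TH=1/K\}$. This set is closed by lower semicontinuity, and it is bounded because $TH\to\ell>1/K$. Put $P=H'-1/K$ and $Q=TH-H'$; both are non-negative a.e. Suppose that $\phi$ is Lipschitz on $\R^+$, has compact support, and satisfies
\begin{equation}\label{eq:pert}
0\le\phi\le\nu,\qquad \phi/m_1-Q\le\phi'\le P\ \text{ a.e.}
\end{equation}
Since $T\phi\le\phi/m_1$, we then have $H-\phi\in\mS$, and so $\phi\equiv0$.

Let $I$ be a connected component of $\R^+\setminus\mA_H$. We claim that there are no points $z_1<z_*<z_2$ in $I$ with $\int_{z_1}^{z_*}P>0$ and $\int_{z_*}^{z_2}Q>0$. Suppose that there are. By lower semicontinuity, $P+Q\ge c_2>0$ a.e.\ on $[z_1,z_2]$. Move $z_1$ and $z_2$ toward $z_*$ until both integrals are positive and at most $\min(c_2m_1,\nu)$. On $[z_1,z_2]$, define
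\[
\phi_1(z)=\int_{z_1}^zP(y)\,dy,\qquad\phi_2(z)=\int_z^{z_2}e^{(z-y)/m_1}Q(y)\,dy,\qquad\phi=\min(\phi_1,\phi_2),
\]
and let $\phi=0$ elsewhere. Then $\phi\le\min(c_2m_1,\nu)$, so $\phi/m_1-Q\le P$. At almost every point of $[z_1,z_2]$, $\phi'$ equals one of these two quantities. So \eqref{eq:pert} holds although $\phi(z_*)>0$, which proves the claim. If $0\in I$, the same argument with $\phi=\phi_2$ on $[0,z_2]$ shows that $Q=0$ a.e.\ on $I$.

Thus each component has a point $\xi_I\in[\inf I,\sup I]$ such that, a.e.\ on $I$, $P=0$ to the left of $\xi_I$ and $Q=0$ to the right of it. We take $\xi_I=0$ if $0\in I$. On the unbounded component $\xi_I$ is finite, because $H(z)/z\to\ell>1/K$. Let $\mB_H=\bigcup_I(\inf I,\xi_I)$, and choose $L$ with $\mA_H\cup\mB_H\subset[0,L)$. On $\mB_H$ we have $H'=1/K$. At the other points of the components, right-continuity of $TH$ gives $H'=TH$. On $\mA_H$, right-continuity and \eqref{eq:S} give $H'=TH=1/K$. Every finite right endpoint of a component lies in $\mA_H$, and so does the left endpoint unless $0\in I$. This proves (b) and shows that $r=0$ on $[L,\infty)$.

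\emph{Step 4: $\ell=1$.} If $\ell>1$, then $H'\ge1$ on some $[z_0,\infty)$ with $z_0>L$. The function $\phi=W*\one_{[z_0,z_0+1]}\ge0$ vanishes on $[0,z_0]$, has a bounded derivative, and satisfies $\phi(z)/z\to1$. By Step 1, $H-t\phi\in\mS$ for small $t>0$, which contradicts the definition of $H$. So $\ell=1$, and \eqref{eq:rep2} gives (a).

Finally, $H\ge W$, and $W\in\mS$ exactly when $K\inf W'\ge1$. This gives (c).
\end{proof}

\subsection{Approximating $V_n$ beyond order $n^{-1/2}$}\label{sec:corr}

For the rest of the paper, assume that $m_3<\infty$ and $n\ge1$. The letter $C$ denotes constants that may depend on $\la$, $\theta$, $\del$, and the law of $Y$, but not on $n$ or $x$. Put
\[
\zeta=\E Z=\frac{m_3}{3m_2},\qquad\omega_n=\E\min\big(\eps Z,\eps^2Z^2\big).
\]
Then $\eps^2\le C\omega_n$, and $\omega_n=o(n^{-1/2})$ by dominated convergence. If $\E Y^{3+s}<\infty$ with $0<s\le1$, then $\omega_n\le\eps^{1+s}\,\E Z^{1+s}=\mO(n^{-(1+s)/2})$. The following renewal estimate is proved in Appendix \ref{app:A}.

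\begin{lemma}\label{lem:ren}
Let $d(z)=\sup_{y\ge z}|W'(y)-1|$. Then $d$ is integrable, $W(z)-z\to\zeta$, and
\[
\eps\int_0^\infty\min(1,\eps z)\big\{d(z)+S_Z(z)\big\}\,dz\le C\omega_n .
\]
\end{lemma}

By \eqref{eq:H}, it follows that $H'(z)\to1$ and that
\begin{equation}\label{eq:h}
h:=\lim_{z\to\infty}\big(H(z)-z\big)=\zeta+\int_0^Lyr(y)\,dy .
\end{equation}
Enlarge $L$ so that $L\ge1$ and
\begin{equation}\label{eq:Lbig}
K|\Phi'-1|\le(K-1)/2\quad\text{on }[L,\infty),\ \text{for }\Phi=H\text{ and }\Phi=W.
\end{equation}
In particular, $\Phi'>1/K$ on $[L,\infty)$.

Let $\Vh$ be the Brownian value function \eqref{eq:VD} with $\mu$ and $\sigma^2$ replaced by
\begin{equation}\label{eq:par}
\mu_n=\mu-\frac{\del\zeta}{\sqrt n},\qquad\sigma_n^2=\sigma^2+\frac{2\mu\zeta}{\sqrt n}.
\end{equation}
Let $V_{H,n}$ be the payoff, in the scaled model, of the band strategy with
\begin{equation}\label{eq:strat}
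\mA=\eps\mA_H\cup\{b_D\},\qquad\mB=\eps\mB_H\cup(b_D,\infty).
\end{equation}
Both are well defined for large $n$. The next lemma supplies the sub- and supersolutions; we construct them in Appendix \ref{app:B}.

\begin{lemma}\label{lem:approx}
Let $\Phi=H$ or $\Phi=W$, and write $z=x/\eps$. For all large $n$, there are locally Lipschitz, right-differentiable functions $\uu$ and $\ul$ on $\R^+$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For all $x\ge0$, both $\uu(x)$ and $\ul(x\wedge b_D)+(x-b_D)^+$ are within $C\omega_n$ of $\Vh(\eps\Phi(z))$.
\item[\rm(ii)] $\uu(0)\ge0$ and $\mL_n\uu\le0$ on $\R^+$. Also, $\uu'(x)\ge1$ whenever $\Phi'(z)\ge1/K$.
\item[\rm(iii)] $\mL_n\ul(x)\ge0$ whenever $x\le b_D$ and $\Phi'(z)=T\Phi(z)$. Also, $\ul'(x)\le1$ if $x=b_D$ or $\Phi'(z)=1/K$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:low2}
For all large $n$ and all $x\ge0$,
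\[
V_{H,n}(x)\ge\Vh\big(\eps H(x/\eps)\big)-C\omega_n,\qquad V_{D,n}(x)\ge\Vh\big(\eps W(x/\eps)\big)-C\omega_n .
\]
\end{proposition}

\begin{proof}
Take $\Phi=H$. By (iii) and Proposition \ref{prop:H}(b), Lemma \ref{lem:band} applies to $\ul$ and the strategy \eqref{eq:strat}. So $V_{H,n}(x)\ge\ul(x\wedge b_D)+(x-b_D)^+$, and (i) gives the first bound. For the second, take $\Phi=W$ and the barrier $b_D$, and recall that $W'=TW$.
\end{proof}

\begin{proposition}\label{prop:up2}
For all large $n$ and all $x\ge0$,
\[
V_n(x)\le\Vh\big(\eps H(x/\eps)\big)+C\omega_n,\qquad\sup_{b\ge\eps L}V_{b,n}(x)\le\Vh\big(\eps W(x/\eps)\big)+C\omega_n .
\]
\end{proposition}

\begin{proof}
For $\Phi=H$, (ii) gives $\uu'\ge1$ everywhere, so $V_n\le\uu$ by Lemma \ref{lem:ver}(a). For $\Phi=W$, (ii) and \eqref{eq:Lbig} give $\uu'\ge1$ on $[\eps L,\infty)$. If $b\ge\eps L$, Lemma \ref{lem:band} gives $V_{b,n}\le\uu$ on $[0,b]$, and the inequality persists above $b$, where $V_{b,n}$ has slope $1$. In both cases, (i) finishes the proof.
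\end{proof}

Since $V_{H,n}\le V_n$, the two propositions yield our main result.

\begin{thm}\label{thm:corr}
Assume $\E Y^3<\infty$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $x\ge0$,
\begin{equation}\label{eq:main}
\left|V_n(x)-\Vh\Big(\frac{H(\sqrt n\,x)}{\sqrt n}\Big)\right|\le C\omega_n,\qquad
\left|V_{D,n}(x)-\Vh\Big(\frac{W(\sqrt n\,x)}{\sqrt n}\Big)\right|\le C\omega_n,
\end{equation}
and the band strategy \eqref{eq:strat} satisfies $0\le V_n(x)-V_{H,n}(x)\le C\omega_n$. Here $\omega_n=o(n^{-1/2})$, and $\omega_n=\mO(n^{-1})$ if $\E Y^4<\infty$.
\end{thm}

\begin{remark}
By \eqref{eq:h}, $V_n(x)=\Vh(x+h/\sqrt n)+o(n^{-1/2})$ for each fixed $x>0$, whereas $\sqrt n\,V_n(0)\to KH(0)$. The part $\zeta$ of the shift $h$ is the mean overshoot, as in \cite{S1979}. The part $h-\zeta$ is due to dividends paid close to ruin.\qed
\end{remark}

\begin{example}
The order $n^{-1}$ in Theorem \ref{thm:corr} cannot be improved in general. Let $Y\sim Exp(1)$, so that $H(z)=W(z)=z+1$ and $\zeta=1$. It is well known that a barrier is optimal in this case; see \cite[Section 3.3]{CY2021}. Below the barrier, $V_n$ is a multiple of $(1+\eps r_1)e^{r_1x}-(1-\eps r_2)e^{-r_2x}$, where $r_1>0>-r_2$ solve
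\[
\la(1+\theta\eps)r^2+(\la\theta-\del\eps)r-\del=0,
\]
and the barrier minimizes the derivative of this function. The quadratic is exactly $\frac12\sigma_n^2r^2+\mu_nr-\del$. So, for large $n$, $V_n(x)=\Vh(x+t_n)$ with
\[
t_n=\frac{1}{r_1+r_2}\ln\frac{1+\eps r_1}{1-\eps r_2}=\eps+\frac\eta2\eps^2+\mO(\eps^3).
\]
The approximation in \eqref{eq:main} is $\Vh(x+\eps)$, and its error is of exact order $n^{-1}$.\qed
\end{example}

\subsection{The loss from using the barrier $b_D$ in the scaled CL model}

We can now say when the $\mO(n^{-1/2})$-optimality of $b_D$ proved in \cite{CY2021} is sharp.

\begin{thm}\label{thm:barrier}
Assume $\E Y^3<\infty$. As $n\to\infty$, uniformly in $x\ge0$,
\begin{equation}\label{eq:loss}
V_n(x)-V_{D,n}(x)=\frac{V_D'(x)}{\sqrt n}\,(H-W)(\sqrt n\,x)+\mO(\omega_n).
\end{equation}
\begin{enumerate}
\item[\rm(a)] If $K\inf_{\R^+}W'\ge1$, then the barrier $b_D$ is $\mO(\omega_n)$-optimal, uniformly in $x$. In particular, it is $\mO(n^{-1})$-optimal if $\E Y^4<\infty$.
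\item[\rm(b)] If $K\inf_{\R^+}W'<1$, then $V_n(x)-V_{D,n}(x)$ is of exact order $n^{-1/2}$, uniformly in $x$. Moreover, for every $x>0$,
\[
\lim_{n\to\infty}\sqrt n\,\Big(V_n(x)-\sup_{b\ge0}V_{b,n}(x)\Big)=(h-\zeta)V_D'(x)>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Both arguments of $\Vh$ in \eqref{eq:main} are $x+\mO(\eps)$. By \eqref{eq:VD} and \eqref{eq:par}, $\Vh'=V_D'+\mO(\eps)$ uniformly on $\R^+$, and $V_D'$ is Lipschitz there. The mean value theorem gives \eqref{eq:loss}. Part (a) then follows from Proposition \ref{prop:H}(c).

In case (b), $r$ is not a.e.\ zero. By \eqref{eq:H} and \eqref{eq:h}, the continuous function $H-W$ is positive on $\R^+$ and tends to $h-\zeta>0$. Since $1\le V_D'\le K$, \eqref{eq:loss} gives the exact order. Now fix $x>0$. If $b<\eps L\le x$, then $V_{b,n}(x)\le x+V_n(\eps L)=x+\mO(\eps)$, whereas $V_{D,n}(x)\to V_D(x)>x$. So, for large $n$, only barriers $b\ge\eps L$ matter. By Propositions \ref{prop:low2} and \ref{prop:up2}, $\sup_bV_{b,n}(x)=V_{D,n}(x)+\mO(\omega_n)$, and the limit follows from \eqref{eq:loss}.
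\end{proof}

\begin{remark}
The criterion separates the data: $K$ depends only on $(\mu,\sigma^2,\del)$, and $\inf W'$ only on the law of $Y$. Since $K\to\infty$ as $\del\to0$, every law with finite third moment falls under (a) for small $\del$. On the other hand, $W'(0)=m_2/(2m_1^2)$, and $K\to1$ as $\theta\to0$. So every such law with coefficient of variation less than $1$ falls under (b) for small $\theta$.\qed
\end{remark}

We close with the claim distribution of the examples in \cite{AM2005,CY2021}, for which everything is explicit.

\begin{example}
Let $Y\sim Gamma(2,1)$. Then $k(y)=\frac12(1+y)e^{-y}$, $\nu=\frac32$, and $\zeta=\frac43$. A Laplace transform gives
\[
W(z)=z+\tfrac43+\tfrac16e^{-3z/2},\qquad\inf W'=\tfrac34 .
\]
So $b_D$ is $\mO(n^{-1})$-optimal if and only if $K\ge4/3$.

Suppose $K<4/3$, and let $\xi>0$ solve $(1+\xi)e^{-\xi}=3(K-1)$. Put
\[
r^*(y)=\frac{ye^{-y}}{3K}\,\one_{\{y<\xi\}},\qquad v^*=\frac4{3K}W-W*r^*,
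\]
and note that $\frac4{3K}-\int r^*=1$. The operator $T$ maps $z+2$ to $1+\frac12ze^{-z}$. So, by uniqueness for the renewal equation, $v^*(z)=(z+2)/K$ on $[0,\xi]$. On $[\xi,\infty)$, the derivative of $v^*$ is $1$ plus a multiple of $e^{-3z/2}$, and it starts at $Tv^*(\xi)>1/K$. Hence $v^*\in\mS$. Conversely, $H(0)/2=TH(0)\ge1/K$ implies $H(z)\ge(z+2)/K$. So $H=v^*$ on $[0,\xi]$, and $r=r^*$ a.e.\ there. Since $\int r=H(0)/\nu-1=\int r^*$, we conclude that $H=v^*$. Thus
\[
\mA_H=\{0\},\qquad\mB_H=(0,\xi),\qquad h-\zeta=\frac{2-(\xi^2+2\xi+2)e^{-\xi}}{3K}.
\]
The following strategy is therefore $\mO(n^{-1})$-optimal: use the barrier $b_D$, but once the surplus is below $\xi/\sqrt n$, pay out the surplus and all further premiums.

For $\la=10$, $\del=0.1$, and $\theta=0.06$, we have $K\approx1.249$, so the extra band is needed. For the value $\theta=0.07$ used in \cite{AM2005,CY2021}, we have $K\approx1.3434$, just above the threshold, so $b_D$ alone is $\mO(n^{-1})$-optimal. In that case $\sqrt n\,V_n(0)\to\frac32K>2$, while paying out the premium at zero surplus earns $c_n/(n\la+\del)\sim2/\sqrt n$. Doing so is optimal for $n=1$ \cite{AM2005}, but it is not optimal for large $n$.\qed
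\end{example}

\appendix

\section{Proof of Lemma \ref{lem:ren}}\label{app:A}

Consider the random walk with step density $k$. Since $\nu p(y)=\int_y^\infty k$, a decomposition according to its last visit to $[0,z]$ gives
\begin{equation}\label{eq:stat}
\nu p(z)+(W'*p)(z)=1,\qquad z\ge0 .
\end{equation}
The overshoot of the walk over a level $t>0$ has density
\[
\tilde p(y)=k(t+y)+\frac1\nu\int_0^tk(y+s)W'(t-s)\,ds .
\]
This tends to $p(y)$ as $t\to\infty$. By Scheff\'e's lemma, we can fix $t$ with $\int|\tilde p-p|\le1/8$. By monotonicity, $k(y)\le\nu p(y-1)$ and $p(y)\le S_Z(y-1)$ for $y\ge1$; hence also $\tilde p(y)\le Cp(y-1)$.

Conditioning on the overshoot gives $W'(t+z)=\nu\tilde p(z)+(W'*\tilde p)(z)$. Subtract \eqref{eq:stat} and use $\int(\tilde p-p)=0$. With $W'=0$ on $(-\infty,0)$, we get
\[
W'(t+z)-1=\nu(\tilde p-p)(z)+\int_0^\infty(\tilde p-p)(y)\big\{W'(z-y)-1\big\}\,dy .
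\]
Let $x=t+z\ge\max(4t,16)$, and split the integral at $y=x/4$. For $y\le x/4$ we have $z-y\ge x/2$. Therefore $|W'(x)-1|\le\frac18d(x/2)+CS_Z(x/4-2)$, and so
\[
d(x)\le\tfrac18d(x/2)+CS_Z(x/8),\qquad x\ge\max(4t,16).
\]
Let $I_M=\int_0^M\min(1,\eps x)\,d(x)\,dx$, which is finite because $d$ is bounded. A change of variables shows that $\int_0^M\min(1,\eps x)\,d(x/2)\,dx\le4I_M$. Hence
\[
I_M\le\tfrac12I_M+C\eps+C\int_0^\infty\min(1,\eps x)S_Z(x)\,dx .
\]
The last integral is at most $\E[Z\min(1,\eps Z)]=\omega_n/\eps$. Letting $M\to\infty$ proves the inequality in the lemma, and the case $\eps=1$ shows that $d$ is integrable.

In particular, $W(z)-z$ is bounded and has a limit. Integrating \eqref{eq:stat} gives $\E W(z-Z)=z$, that is, $\E[W(z-Z)-(z-Z);\,Z\le z]=\E\min(Z,z)$. Letting $z\to\infty$ identifies the limit as $\zeta$.\qed

\section{$\mL_n$ evaluated at the corrected approximation}\label{app:B}

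This appendix proves Lemma \ref{lem:approx}. Throughout, $n$ is large and $z=x/\eps$.

\medskip\noindent\emph{Step 1: an envelope.} By \eqref{eq:H}, $|H'(z)-1|\le Cd(z-L)$ for $z\ge L$. Let $q(z)$ be a sufficiently large multiple of $d((z-L)^+)+S_Z((z-L)^+)$. Then $q$ is bounded, non-increasing, right-continuous, and integrable, and it dominates $|\Phi'-1|$, $p$, $S_Z$, and $\one_{[0,L)}$. Lemma \ref{lem:ren} gives $\eps\int\min(1,\eps y)q(y)\,dy\le C\omega_n$. Consequently, for all $x\ge0$ and each fixed $x_0>0$,
\begin{equation}\label{eq:q}
\min(1,x)\,\eps\int_z^\infty q\le C\omega_n,\qquad q(x_0/\eps)\le\frac{2\eps}{x_0}\int_{x_0/(2\eps)}^\infty q\le C\omega_n .
\end{equation}
Fix $x_0\in(0,b_D)$ with $V_D'(x_0)>(K+1)/2$, and define
\[
R_n(x)=\omega_n+q(z)+\eps\int_z^\infty q,\qquad
s_n(x)=\eps\one_{\{z<L\}}+\omega_n\one_{\{x<b_D+1\}}+q\Big(\frac{x\vee x_0}{\eps}\Big).
\]
These functions will bound the errors in the operator and in the slope.

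\medskip\noindent\emph{Step 2: a function that absorbs the errors.} We construct $\Psi$ such that
\begin{equation}\label{eq:Psi}
0\le\Psi\le C\omega_n,\qquad\Psi'\ge s_n,\qquad\mL_n\Psi\le-R_n\quad\text{on }\R^+ .
\end{equation}
Let $\chi(x)=\int_0^xs_n$. By \eqref{eq:q}, $\chi\le C\omega_n$ and $s_n(0)\le C\eps$. If $\chi$ is extended to $x<0$ by $s_n(0)x$, it is concave on $\R$, and $\mJ_n$ of it is non-positive. Extending by zero instead adds $s_n(0)p_n$. So $\mL_n\chi\le s_n(0)p_n+\eta s_n\le C_0R_n$ for some constant $C_0$. By Step 1,
\[
\eps^2R_n(0)+\int_0^{y_0}xR_n(x)\,dx\le C\omega_n .
\]
Since $a_n=\eps a_1$, Lemma \ref{lem:psi} applied to $(C_0+1)R_n$ gives a function $\psi\le C\omega_n$. Then $\Psi=\chi+\psi$ satisfies \eqref{eq:Psi}.

\medskip\noindent\emph{Step 3: the approximate solutions.} Let $h_\Phi=\lim_{z\to\infty}(\Phi(z)-z)$ and $\Delta(z)=\Phi(z)-z-h_\Phi$, so that $|\Delta(z)|\le\int_z^\infty q$. Let $\widehat b_n$ be the barrier of $\Vh$, and let $F_n$ be the difference of exponentials that equals $\Vh$ on $[0,\widehat b_n]$. It solves
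\begin{equation}\label{eq:ode}
(1+\eta\zeta\eps)F_n''+(\eta-\beta\zeta\eps)F_n'-\beta F_n=0,\qquad F_n'(\widehat b_n)=1,\quad F_n''(\widehat b_n)=0 .
\end{equation}
The quantities $K$, $\gamma_1$, $\gamma_2$, and $b_D$ are smooth functions of $(\mu,\sigma^2)$. So the first four derivatives of $F_n$ are bounded on compact sets, uniformly in $n$, and $b_*:=\widehat b_n-\eps h_\Phi=b_D+\mO(\eps)$. For $x\ge0$, define
\[
f_+(x)=\Vh(x+\eps h_\Phi),\qquad f_-(x)=F_n(x+\eps h_\Phi),\qquad
u_\pm(x)=f_\pm(x)-f_\pm(0)-Kx+K\eps\Phi(z).
\]
We have $f_\pm(0)=K\eps h_\Phi+\mO(\eps^2)$ and $f_\pm'(0)=K+\mO(\eps)$. Thus
\begin{equation}\label{eq:uf}
u_\pm(x)=f_\pm(x)+K\eps\Delta(z)+\mO(\eps^2).
\end{equation}
By the mean value theorem, $\Vh(\eps\Phi(z))=f_+(x)+\eps\Delta(z)\{K+\mO(\eps+\min(1,x))\}$. So \eqref{eq:q} gives
\begin{equation}\label{eq:close1}
\big|u_+(x)-\Vh(\eps\Phi(z))\big|\le C\omega_n,\qquad x\ge0 .
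\end{equation}
The functions $f_+$ and $f_-$ agree on $[0,b_*]$. At $b_*$ both have first derivative $1$ and second derivative $0$, and $f_+$ is affine beyond $b_*$. It follows that $f_-'(b_D)=1+\mO(\eps^2)$ and $f_+(x)=f_-(x\wedge b_D)+(x-b_D)^++\mO(\eps^3)$. Together with \eqref{eq:uf} and \eqref{eq:q}, this gives
\begin{equation}\label{eq:close2}
\big|u_+(x)-u_-(x\wedge b_D)-(x-b_D)^+\big|\le C\omega_n,\qquad x\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: the operator.} Apply \eqref{eq:taylor0} to $f_\pm(x)-f_\pm(0)-Kx$ and \eqref{eq:JT} to $\Phi$. This gives
\begin{align}
\mL_nu_\pm(x)={}&\frac{K}{\eps\nu}(\Phi'-T\Phi)(z)+\Gamma_\pm(x)\notag\\
&+\frac{f_\pm'(0)-K}{\eps}\,p(z)+\eta K\big(\Phi'(z)-1\big)-\beta\big(u_\pm(x)-f_\pm(x)\big),\label{eq:Lu}
\end{align}
where
\[
\Gamma_\pm(x)=\E\big[f_\pm''(x-\eps Z);\,\eps Z\le x\big]+\eta f_\pm'(x)-\beta f_\pm(x).
\]
By Step 1 and \eqref{eq:uf}, the second line of \eqref{eq:Lu} is at most $CR_n(x)$ in absolute value.

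Let $x\le b_D+1$, and write $f=f_-$. Equation \eqref{eq:ode} and its derivative give
\[
f''-\eps\zeta f'''+\eta f'-\beta f=\eps^2\zeta^2(\eta f'''-\beta f'')=\mO(\eps^2).
\]
Because $\zeta=\E Z$, it follows that
\[
\Gamma_-(x)=\E\big[f''(x-\eps Z)\one_{\{\eps Z\le x\}}-f''(x)+\eps Zf'''(x)\big]+\mO(\eps^2).
\]
With $t=\eps Z$, the absolute value of the bracket is at most $C\min(t,t^2)$ if $t\le x$, and at most $C+C\min(t,t^2)$ if $t>x$. Hence $|\Gamma_-(x)|\le C\{\omega_n+S_Z(z)\}\le CR_n(x)$. On $[0,b_*]$, we have $\Gamma_+=\Gamma_-$.

Now let $x>b_*$. By \eqref{eq:ode}, $\beta f_+(x)=\eta-\beta\zeta\eps+\beta(x-b_*)$. So, with $t=b_*-x+\eps Z\le\eps Z$,
\[
\Gamma_+(x)=\E\big[f_+''(b_*-t)\one_{\{t\le b_*\}}+\beta t\big].
\]
The bracket is non-positive if $t\le0$, and it equals $\beta t$ if $t>b_*$. If $0<t\le b_*$, it is at most $C(\eps t+t^2)$, because \eqref{eq:ode} gives $F_n''(\widehat b_n)=0$ and $F_n'''(\widehat b_n)=\beta/(1+\eta\zeta\eps)$. In all cases it is at most $C\eps^2Z+C\min(\eps Z,\eps^2Z^2)$. So $\Gamma_+(x)\le C\omega_n$.

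Since $\Phi'\le T\Phi$, we have shown that, for some constant $C_1$,
\begin{equation}\label{eq:op}
\mL_nu_+\le C_1R_n\ \text{ on }\R^+,\qquad\mL_nu_-(x)\ge-C_1R_n(x)\ \text{ if }x\le b_D\text{ and }\Phi'(z)=T\Phi(z).
\end{equation}

\medskip\noindent\emph{Step 5: the slopes.} We have $u_\pm'(x)=f_\pm'(x)+K(\Phi'(z)-1)$. There are three regions.
\begin{itemize}
\item If $z<L$, then $u_\pm'(x)=K\Phi'(z)+\mO(\eps)$. By \eqref{eq:Lbig}, this region contains every point at which $\Phi'(z)=1/K$.
\item If $\eps L\le x\le x_0$, then $f_+'(x)\ge(K+1)/2$, and so $u_+'(x)\ge1$ by \eqref{eq:Lbig}.
\item If $x\ge x_0$, then $u_+'(x)\ge1-Kq(z)$. Also, $u_-'(b_D)\le1+C\eps^2+Kq(b_D/\eps)$.
\end{itemize}
After enlarging $C_1$, we therefore have
\begin{equation}\label{eq:slope}
\begin{aligned}
u_+'(x)&\ge1-C_1s_n(x)&&\text{if }\Phi'(z)\ge1/K,\\
u_-'(x)&\le1+C_1s_n(x)&&\text{if }x=b_D\text{ or }\Phi'(z)=1/K.
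\end{aligned}
\end{equation}

Finally, set $\uu=u_++C_1\Psi$ and $\ul=u_--C_1\Psi$. Property (i) follows from \eqref{eq:Psi}, \eqref{eq:close1}, and \eqref{eq:close2}. Properties (ii) and (iii) follow from \eqref{eq:Psi}, \eqref{eq:op}, \eqref{eq:slope}, and $u_+(0)=K\eps\Phi(0)>0$.\qed

\end{document}
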